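\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\avg}{avg}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nrm}{\mathsf{n}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\UIZ}{UI(M;\bZ\backslash\bY)}
\newcommand{\UIY}{UI(M;\bY\backslash\bZ)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unique Information in Poisson Systems:\\
Undecidable to Test, PSPACE-Complete to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bivariate Partial Information Decomposition (PID) splits what two observations reveal about a message into unique, redundant, and synergistic parts. If one unique part is zero, the whole decomposition reduces to mutual informations. For Gaussian systems, a matrix inequality tells exactly when this happens. Goswami, Merkley, and Grover gave sufficient conditions for Poisson and multinomial systems with a scalar message, and asked for an extension to vector messages and for a more general characterization. We prove that no effective characterization exists. Whether the unique information vanishes is undecidable for two populations of conditionally independent Poisson neurons, even with three messages and a bounded number of neurons. It is also undecidable in the vector version of their correlated Poisson model, for every prior whose support has nonempty interior. Approximation is hard as well. Given an explicit table of firing rates, computing the unique information to inverse-polynomial accuracy is PSPACE-complete, although the mutual informations are easy to estimate. For multinomial systems with a vector message, approximation is PSPACE-complete and the zero test is EXP-complete.
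\end{abstract}

\section{Introduction}\label{sec:intro}
Two observations $\bY$ and $\bZ$ of a message $M$ may carry the same information, different information, or information that appears only when they are combined. Bivariate Partial Information Decomposition (PID)~\cite{wb} quantifies this by writing $I(M;\bY,\bZ)$ as the sum of two unique information (UI) terms, a redundant term, and a synergistic term. The measure of Bertschinger et al.~\cite{broja} gives these terms a decision-theoretic meaning: $\bZ$ has no unique information exactly when it is a stochastically degraded version of $\bY$.

Evaluating this measure means solving a convex program with one variable for each joint outcome~\cite{brm}, which is out of reach when $\bY$ and $\bZ$ are large populations. In jointly Gaussian systems the difficulty disappears. For a scalar message, one UI term is always zero~\cite{barrett}. For a vector message, a matrix inequality decides whether a UI term is zero~\cite{vs}, and the entire decomposition is now known in closed form~\cite{sgp}.

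Goswami, Merkley, and Grover~\cite{gmg} began the same program for count data. For Poisson and multinomial systems with a scalar message, they found inequalities between the channel parameters that force one UI term to vanish. Further families were treated in~\cite{gm}. The paper~\cite{gmg} closes by asking for an extension to vector messages, as in the Gaussian case, and for a more general characterization of the systems with a zero UI term.

In this work, we show that neither question has a complete algorithmic answer, and we determine the complexity of approximating UI in these systems.
\begin{enumerate}
\item[(i)] Whether a UI term vanishes is \emph{undecidable} for conditionally independent Poisson neurons with three messages (Theorem~\ref{thm:three}). It is also undecidable for the correlated model of~\cite{gmg} with a vector message (Theorem~\ref{thm:vector}).
\item[(ii)] Approximating UI from a table of Poisson rates is \emph{PSPACE-complete} (Theorem~\ref{thm:pspace}).
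\item[(iii)] For multinomial systems with a vector message, approximation is PSPACE-complete and the zero test is \emph{EXP-complete} (Theorem~\ref{thm:multi}).
\end{enumerate}
The statements about the zero test are statements about degradedness. They therefore hold for every Blackwellian PID in the sense of~\cite{vs}.

Our main technique is to give the two populations a common background of neurons. The comparison of $\bY$ with $\bZ$ then depends on the product of the background with a finite signed object that we can choose almost freely. With one background, this product lists the values of an integer polynomial on $\N^d$, which leads to Hilbert's tenth problem. With another, it lists the constraints of an exponentially large linear program. The algebra of experiments that we use is standard; see~\cite{torgersen,farooq}. That a common side observation can change the Blackwell order is also known~\cite{mpst}. The other borrowed ingredients are credited where they appear.

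We focus on conditionally independent neurons because they are the basic model of population coding, and one in which mutual information is easy to estimate~\cite{lynn}. The closest complexity results known to us concern the total variation distance between product distributions. It is \#P-complete to compute exactly~\cite{bgm}, but has a fully polynomial approximation scheme~\cite{fll}. Among other information measures, Wyner's common information is NP-hard to compute~\cite{bv}. Undecidability is known for network coding and for conditional independence implication~\cite{li}. Those problems quantify over unknown distributions, whereas here both channels are given by explicit formulas.

\section{Background}\label{sec:background}
\subsection{Definitions and Notations}\label{sec:defn}
\textbf{Notation}: We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\avg$ is a uniform average. For $\alpha\in\N^d$, put $s^\alpha=\prod_i s_i^{\alpha_i}$ and $\alpha!=\prod_i\alpha_i!$. The product $v\circ v'$ and the exponential $e^v$ of vectors are taken coordinatewise. A function $\Phi:\mathbb{R}^K\to\mathbb{R}$ is \emph{sublinear} if it is convex and positively homogeneous. All observations have countable alphabets.

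\textbf{Likelihood Laws}: Let $\cM$ be a set of $K$ messages containing a reference message $0$. Consider real linear combinations
\[
\mu=\sum_v c_v[v],\qquad \|\mu\|=\sum_v|c_v|\,\|v\|_\infty<\infty,
\]
of symbols $[v]$, called \emph{atoms}, where $v\in[0,\infty)^{\cM}$ and $v_0=1$. With the product $[v][v']=[v\circ v']$, they form a commutative Banach algebra $\mathbb{A}$ with unit $1=[(1,\dots,1)]$. We call $\mu$ \emph{positive} if all $c_v\ge0$. The \emph{mean} $\bar\mu=\sum_v c_vv$ satisfies $\overline{\mu\mu'}=\bar\mu\circ\overline{\mu'}$.

Put $\Phi(\mu)=\sum_vc_v\Phi(v)$, and write $\mu\succeq0$ if $\Phi(\mu)\ge0$ for every sublinear $\Phi$. Since $v\mapsto\Phi(v\circ v')$ is again sublinear,
\begin{equation}\label{eq:module}
\mu\succeq0\text{ and }\mu'\text{ positive}\quad\Longrightarrow\quad\mu\mu'\succeq0.
\end{equation}
If $P(y|0)>0$ for all $y$, the \emph{likelihood law} of the observation $\bY$ is
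\[
\mu_{\bY}=\sum_yP(y|0)\,\big[P(y|\cdot)/P(y|0)\big].
\]
It is positive and has mean $(1,\dots,1)$. Conversely, any such element is the likelihood law of the observation with $P(v|m)=c_vv_m$. Combining conditionally independent observations multiplies their likelihood laws.

\textbf{Computability and Complexity}: We use the following form of the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}. For some fixed $d$ and some fixed bound on the degree, no algorithm decides whether a nonzero integer polynomial $F$ in $d$ variables has a root in $\N^d$. PSPACE and EXP denote polynomial space and time $2^{\mathrm{poly}}$. Hardness refers to polynomial-time many-one reductions.

\subsection{PID Background}\label{sec:pid}
Let $\Delta_P$ be the set of joint laws $Q$ whose $(M,\bY)$ and $(M,\bZ)$ marginals agree with those of $P$. The unique information of~\cite{broja} is
\[
\UIZ=\inf_{Q\in\Delta_P}I_Q(M;\bZ|\bY).
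\]
It determines the other terms through
\begin{align*}
RI&=I(M;\bZ)-\UIZ=I(M;\bY)-\UIY,\\
SI&=I(M;\bZ|\bY)-\UIZ.
\end{align*}
We write $\bY\succeq\bZ$, and call $\bZ$ \emph{degraded} from $\bY$, if some stochastic matrix $T$ satisfies $P(z|m)=\sum_yP(y|m)T(z|y)$ for all $z$ and almost all $m$. The failure of this relation is measured by the deficiency
\[
\delta(\bY,\bZ)=\inf_T\ \E\sum_z\Big|P(z|M)-\sum_yP(y|M)T(z|y)\Big|.
\]
The next lemma collects known facts~\cite{blackwell,lecam,broja,bojr} in the form that we need.

\begin{lemma}\label{lem:basic}
(a) We have $\UIZ\ge\delta(\bY,\bZ)^2/2$. The conditions $\UIZ=0$, $\delta(\bY,\bZ)=0$, and $\bY\succeq\bZ$ are equivalent.

(b) If $M$ is uniform on $\cM$ and both likelihood laws are defined, then
\[
K\delta(\bY,\bZ)=\sup_\Phi\Phi(\mu_{\bZ}-\mu_{\bY}),
\]
where $\Phi$ ranges over the sublinear functions that are $1$-Lipschitz for $\|\cdot\|_1$. In particular, $\bY\succeq\bZ$ if and only if $\mu_{\bY}-\mu_{\bZ}\succeq0$.
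\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Unique Information in the Poisson System}\label{sec:poisson}
We first define two Poisson systems. Sec.~\ref{sec:undec} shows that the zero test is undecidable in both, and Sec.~\ref{sec:approx} treats approximation.

\subsection{Definition of the Poisson Systems}\label{sec:setup}
In the \emph{independent Poisson system}, $M$ is uniform on $K$ messages. Given $M=m$, the coordinates of $\bY$, which we call neurons, are independent with $Y_i\sim\text{Poisson}(\lambda_i^{\bY}(m))$. The same holds for $\bZ$ with rates $\lambda_j^{\bZ}(m)$. The system is specified by two tables of nonnegative rational rates. If messages are identified with the unit vectors of $\mathbb{R}^K$, each table is the matrix of a linear vector Poisson channel.

In the \emph{correlated Poisson system}, $M$ takes values in $(0,\infty)^r$, and neuron $i$ is driven by one coordinate $M_{k(i)}$. Given $M$, each nonempty set $S$ of neurons has an independent generator
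\[
Y^g_S\sim\text{Poisson}\Big(\gamma^{\bY}_S\prod_{i\in S}M_{k(i)}\Big),\qquad\text{and}\qquad Y_i=\sum_{S\ni i}Y_S^g .
\]
The constants $\gamma_S^{\bY}$ are positive for sets up to some size, and zero for larger sets. We define $\bZ$ in the same way. For $r=1$, the rates are $\gamma_SM^{|S|}$, and this is the system of~\cite{gmg}.

For independent neurons, it is convenient to work in $\mathbb{A}$. A finite positive element $A=\sum_ic_i[v^i]$ describes the \emph{population} in which neuron $i$ has rate $c_iv^i_m$ under message $m$. Its counts have law $e^{-\bar A_m}\prod_i(c_iv_m^i)^{y_i}/y_i!$, so its likelihood law is
\begin{equation}\label{eq:pop}
\nrm_A\,e^A,\qquad\text{where }\ \nrm_A=e^{-\bar A_0}\big[e^{\bar A_0-\bar A}\big].
\end{equation}
Note that $\nrm_{A+B}=\nrm_A\nrm_B$, and that $\nrm_A$ has a positive inverse.

Now let $\bY$ and $\bZ$ be the counts of the populations $C+A$ and $C+B$, where $\bar A=\bar B$. We call $C$ the \emph{background}. Since $A^{k+1}-B^{k+1}=(A-B)\sum_{i+j=k}A^iB^j$,
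\begin{equation}\label{eq:key}
\mu_{\bY}-\mu_{\bZ}=\nrm_{C+A}\;e^C\,(A-B)\,R,\qquad R=\sum_{i,j\ge0}\frac{A^iB^j}{(i+j+1)!}.
\end{equation}
The factor $R$ is positive. Moreover, $A-B$ can be any finite element with mean zero: take $A$ and $B$ to be its positive and negative parts.

\subsection{Deciding Whether UI Vanishes}\label{sec:undec}
Both reductions start from the same encoding. Given a nonzero integer polynomial $F$ in $d$ variables, let $p=2F^2-1$. On $\N^d$, the polynomial $p$ is negative at the roots of $F$ and positive elsewhere. Expand it in falling factorials,
\[
p(\alpha)=\sum_\beta p_\beta\prod_i\alpha_i(\alpha_i-1)\cdots(\alpha_i-\beta_i+1),\qquad p_\beta\in\mathbb{Z},
\]
and put $\tilde p(s)=\sum_\beta p_\beta s^\beta$. Comparing coefficients gives
\begin{equation}\label{eq:encode}
\tilde p(s)\,e^{s_1+\dots+s_d}=\sum_{\alpha\in\N^d}\frac{p(\alpha)}{\alpha!}\,s^\alpha .
\end{equation}

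For the independent system, take $\cM=\{0,1,2\}$ and distinct primes $\pi_1,\dots,\pi_d>5$. Define the atoms
\[
s_i=[(1,\pi_i,1)],\qquad w=[(1,5,1)],\qquad t=[(1,1,2)].
\]
By unique factorization, distinct monomials $s^\alpha w^jt^k$ are distinct atoms. The element $(t-1)(t-2)=t^2+2-3t$ has mean zero, and it describes the merging of two outputs into one. Lemma~\ref{lem:three} shows that three messages suffice to test infinitely many signs, one at a time.

\begin{lemma}\label{lem:three}
Let $G=\sum g_{\alpha,j,k}\,s^\alpha w^jt^k\in\mathbb{A}$, where $j\ge1$ and $0\le k\le2j-2$ in every term.

(a) If $G$ is positive, then $(t-1)(t-2)G\succeq0$.

(b) If $(t-1)(t-2)G\succeq0$, then $g_{\alpha,1,0}\ge0$ for every $\alpha\in\N^d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\begin{theorem}\label{thm:three}
There is a constant $d_0$ such that no algorithm decides whether $\UIZ=0$ for independent Poisson systems with three messages, at most $d_0$ neurons, and positive integer rates. Whether at least one of the two UI terms is zero is undecidable as well.
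\end{theorem}
\begin{proof}
Given $F$, let $C=s_1+\dots+s_d$, and let $A$ and $B$ be the positive and negative parts of $w(t-1)(t-2)\tilde p(s)$. This element has mean zero, so $\bar A=\bar B$. Let $\bY$ and $\bZ$ be the counts of $C+A$ and $C+B$. All rates are positive integers, and the number of neurons is bounded in terms of $d$ and $\deg F$. By~\eqref{eq:key} and~\eqref{eq:encode},
\[
\mu_{\bY}-\mu_{\bZ}=\nrm_{C+A}(t-1)(t-2)G,\qquad G=wR\sum_\alpha\frac{p(\alpha)}{\alpha!}s^\alpha .
\]
By~\eqref{eq:module} and Lemma~\ref{lem:basic}, $\UIZ=0$ if and only if $(t-1)(t-2)G\succeq0$.

Every monomial of $A$ and $B$ has degree one in $w$ and degree at most two in $t$. Hence $G$ has the form required in Lemma~\ref{lem:three}, with $g_{\alpha,1,0}=p(\alpha)/\alpha!$. If $F$ has no root in $\N^d$, then $G$ is positive, and part (a) gives $\UIZ=0$. If $F(\alpha)=0$, then $g_{\alpha,1,0}<0$, and part (b) gives $\UIZ>0$. An algorithm for the zero test would therefore decide whether $F$ has a root.

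Finally, $p(\alpha)>0$ for some $\alpha$, because $F\ne0$. Part (b), applied to $-G$, shows that $\UIY>0$ for every $F$. This proves the second claim.
\end{proof}

\begin{corollary}\label{cor:list}
Consider any collection of sufficient conditions for a zero UI term, possibly infinite, such that an algorithm can list the three-message independent Poisson systems that satisfy at least one of them. Then infinitely many such systems have a zero UI term and satisfy none of the conditions.
\end{corollary}
\begin{proof}
UI can be computed to any accuracy (Lemma~\ref{lem:upper} below), so the systems with both UI terms positive can be listed. If only finitely many systems were missed, the complementary set could be listed too. Running both lists would contradict Theorem~\ref{thm:three}.
\end{proof}

We now turn to the correlated system. Let $\Lambda_{\bY}(m)=\sum_S\gamma_S^{\bY}\prod_{i\in S}m_{k(i)}$ be the total rate of the generators of $\bY$, and define $\Lambda_{\bZ}$ likewise. Lemma~\ref{lem:conv} is an instance of the classical convolution criterion for comparing exponential families~\cite{em,torgersen}. Its proof uses the cancellation observed in~\cite[Lemma~2]{gmg}.

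\begin{lemma}\label{lem:conv}
In a correlated Poisson system, suppose that the support of $M$ has nonempty interior. Then $\bY\succeq\bZ$ if and only if all Taylor coefficients of $\exp(\Lambda_{\bY}-\Lambda_{\bZ})$ at the origin are nonnegative.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

L\'evy~\cite{levy} showed that the exponential of a polynomial can have nonnegative coefficients even when the polynomial does not. Lemma~\ref{lem:levy} adapts his device of placing a small negative term between large positive ones. Here $s_1,\dots,s_d,w,t$ are ordinary variables.

\begin{lemma}\label{lem:levy}
Let $\hat p(s)=\sum_\beta|p_\beta|s^\beta$, and define
\[
\Pi=s_1+\dots+s_d+w\big(50(1+t+t^3+t^4)\,\hat p(s)+t^2\,\tilde p(s)\big).
\]
All Taylor coefficients of $e^\Pi$ are nonnegative if and only if $F$ has no root in $\N^d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:levy}.
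\end{proof}

\begin{theorem}\label{thm:vector}
There is a constant $r_0$ with the following property. Fix $r\ge r_0$ and any law of $M$ on $(0,\infty)^r$ whose support has nonempty interior. For correlated Poisson systems with integer constants $\gamma_S$, no algorithm decides whether $\UIZ=0$, or whether at least one UI term is zero.
\end{theorem}
\begin{proof}
Adding unused variables to $F$, we may assume that $r=d+2$. Name the coordinates of the message $(s,w,t)$, and let $d'=\deg\Pi$. Give each of $\bY$ and $\bZ$ exactly $d'$ neurons per coordinate, and start with $\gamma_S^{\bY}=\gamma_S^{\bZ}=1$ for $1\le|S|\le d'$.

Each monomial of $\Pi$ equals $\prod_{i\in S}m_{k(i)}$ for some such $S$. For one such $S$, add the absolute value of its coefficient to $\gamma_S^{\bY}$ if the coefficient is positive, and to $\gamma_S^{\bZ}$ otherwise. Then $\Lambda_{\bY}-\Lambda_{\bZ}=\Pi$. By Lemmas~\ref{lem:basic}, \ref{lem:conv}, and~\ref{lem:levy}, $\UIZ=0$ if and only if $F$ has no root in $\N^d$. The coefficient of $s_1$ in $e^{-\Pi}$ is $-1$, so $\UIY>0$ in every case.
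\end{proof}

\subsection{Approximating UI}\label{sec:approx}
The preceding results leave open whether UI can be approximated efficiently. We formalize this as the promise problem \textsc{Gap-UI}. Its input is an independent Poisson system, a rational $\tau\ge0$, and an integer $N$, written in unary, that bounds all rates. The task is to distinguish $\UIZ\le\tau$ from $\UIZ\ge\tau+1/N$.

The same task for $I(M;\bY)$ takes randomized polynomial time. Indeed, the entropy of the posterior $P(\cdot|\bY)$ lies in $[0,\log K]$ and can be computed from the table, so it suffices to average it over $O(N^2\log^2K)$ samples.

Our hardness proof has three steps. We write a computation as an exponentially large but local linear program, turn the program into a pair of observations, and reproduce the difference of their likelihood laws with polynomially many independent neurons.

A \emph{local program} consists of an integer $n$, a finite set $\cA_0$ of labels, and a finite set $\cC$ of templates. Template $c$ has a window $S_c\subseteq[n]$, a rational table $\theta_c:\{\pm1\}^{S_c}\times\cA_0\to[-2,2]$, and a rational $\beta_c\in[-2,2]$. The unknown is a function $u:\{\pm1\}^n\times\cA_0\to[0,1]$, and the constraints are
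\begin{equation}\label{eq:local}
L_cu(x):=\sum_{\xi\in\{\pm1\}^{S_c}}\ \sum_{a\in\cA_0}\theta_c(\xi,a)\,u(x^\xi,a)\ \ge\ \beta_c\qquad\forall\ c\in\cC,\ x\in\{\pm1\}^n.
\end{equation}
Here $x^\xi$ is $x$ with the window overwritten by $\xi$. The violation of $u$ is
\[
\viol(u)=\sum_c\avg_x\,\max\{\beta_c-L_cu(x),0\}.
\]
The size $\ell$ of the program is the length of its description, with $n$ in unary and all tables written out. In particular, $2^{|S_c|}|\cA_0|\le\ell$. We write $X\lesssim X'$ if $X\le\mathrm{poly}(\ell)\,X'$ for a fixed polynomial.

Lemma~\ref{lem:local} supplies hard programs. Part (b) is a linear programming version of the sum-check protocol~\cite{lfkn,shamir} with Shen's degree reduction~\cite{shen}. It is close in spirit to the hardness of one-round refereed games~\cite{fk}.

\begin{lemma}\label{lem:local}
(a) Deciding whether a local program is feasible is EXP-hard.

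(b) It is PSPACE-hard to distinguish feasible local programs from those with $\viol(u)\ge1/2$ for every $u$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Lemma~\ref{lem:embed} is the central step. Suppose that $[n]\subset\cM$. Let $[b]_k$ be the atom whose $k$-th coordinate is $b$ and whose other coordinates are $1$, and put
\[
\nu_k=\tfrac12[2]_k+\tfrac12[0]_k,\qquad\nu=\prod_{k\in[n]}\nu_k.
\]
Thus $\nu_k$ is the likelihood law of a neuron that is silent under message $k$ and has rate $\log2$ otherwise. The firing pattern of these $n$ neurons will play the role of $x$. Direct multiplication shows that
\begin{equation}\label{eq:inverse}
\nu_k^{-1}=2[\tfrac12]_k-[0]_k,
\end{equation}
so a short signed sum can cancel the background on a window and replace it with something else.

\begin{lemma}\label{lem:embed}
From a local program, one can compute in polynomial time a message set $\cM\supseteq\{0\}\cup[n]$ and a finite element $D\in\mathbb{A}$ with rational atoms and coefficients, such that the following hold for some observations $\bY^\circ,\bZ^\circ$ with finite alphabets and for uniform $M$.

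(a) $\mu_{\bY^\circ}-\mu_{\bZ^\circ}=\nu D$. Moreover, $\bar D=0$, $\|D\|\lesssim1$, and $\|\nu D\|\le4$.

(b) If the program is feasible, then $\bY^\circ\succeq\bZ^\circ$.

(c) Some $u$ has $\viol(u)\lesssim\delta(\bY^\circ,\bZ^\circ)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

Lemma~\ref{lem:upper} gives the matching upper bound. Its proof approximates UI by a packing linear program and applies the parallel algorithm of Luby and Nisan~\cite{ln}.

\begin{lemma}\label{lem:upper}
For independent Poisson systems with rates at most $N$, $\UIZ$ can be computed to within $1/(3N)$ in space polynomial in $N$ and the input length. The same holds for the multinomial systems of Sec.~\ref{sec:multi}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:pspace}
\textsc{Gap-UI} is PSPACE-complete for independent Poisson systems. It remains PSPACE-hard when $\tau=0$ and all rates are at most $1$.
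\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. For hardness, take a program from Lemma~\ref{lem:local}(b), and let $D$ be given by Lemma~\ref{lem:embed}, with positive and negative parts $D_+$ and $D_-$. For a small rational $\varepsilon>0$, choose a rational $\rho\in(\log2,\log2+\varepsilon)$ and put
\[
C=\rho\sum_{k\in[n]}[0]_k,\qquad A=\varepsilon D_+,\qquad B=\varepsilon D_- .
\]
Let $\bY$ and $\bZ$ be the counts of $C+A$ and $C+B$. With $C'=(\rho-\log2)\sum_k[0]_k$, formula~\eqref{eq:pop} gives $\nrm_Ce^C=\nu\,\nrm_{C'}e^{C'}$. Hence~\eqref{eq:key} becomes
\begin{equation}\label{eq:transfer}
\mu_{\bY}-\mu_{\bZ}=\varepsilon\,\nrm_{C'+A}\,(\nu D)\,R',\qquad R'=e^{C'}R.
\end{equation}
If the program is feasible, then $\nu D\succeq0$. By~\eqref{eq:module} and Lemma~\ref{lem:basic}, $\UIZ=0$.

Suppose instead that every $u$ has $\viol(u)\ge1/2$. Then $\delta^\circ:=\delta(\bY^\circ,\bZ^\circ)\ge1/\mathrm{poly}(\ell)$. Put $\lambda=\varepsilon(n+\|D\|)$, so that $\|C'\|+\|A\|+\|B\|\le\lambda$. Since $(i+j+1)!\ge i!\,j!$, we have $\|R'-1\|\le e^\lambda-1$. The mean $\sigma$ of $C'+A$ has entries in $[0,\lambda]$.

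If $\Phi$ is sublinear and $1$-Lipschitz, then so is $\Phi'(v)=e^{-\lambda}\Phi(e^\sigma\circ v)$. The rescaling by $e^\sigma$ cancels the factor $\nrm_{C'+A}$ in~\eqref{eq:transfer}. Using $|\Phi(\mu)|\le K\|\mu\|$, we obtain
\[
\Phi'(\mu_{\bZ}-\mu_{\bY})=\varepsilon e^{-\lambda}\,\Phi(-\nu DR')\ge\varepsilon e^{-\lambda}\big(\Phi(-\nu D)-4K(e^\lambda-1)\big).
\]
Taking the supremum over $\Phi$ and applying Lemma~\ref{lem:basic}(b) on both sides,
\[
\delta(\bY,\bZ)\ge\varepsilon e^{-\lambda}\big(\delta^\circ-4(e^\lambda-1)\big).
\]
Take $1/\varepsilon$ to be a sufficiently large fixed polynomial in $\ell$. Then all rates are at most $1$, and $\delta(\bY,\bZ)\ge\varepsilon\delta^\circ/4$. By Lemma~\ref{lem:basic}(a), $\UIZ\ge1/N$, where $N$ is a fixed polynomial in $\ell$.
\end{proof}

The hardness proof applies to $\delta$ itself, and to any measure of UI that vanishes on degraded pairs and is at least $\delta^2/2$, such as the deficiency-based measure of~\cite{bojr}. If the message is a vector with independent blocks, the gap can be made large.

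\begin{corollary}\label{cor:gap}
Fix $\kappa\in(0,1)$. Consider pairs of linear vector Poisson channels whose input $M$ consists of independent blocks, each uniform on the unit vectors of its coordinates. It is PSPACE-hard to distinguish $\UIZ=0$ from $\UIZ\ge H(M)^{1-\kappa}$.
\end{corollary}
\begin{proof}
Take $J$ independent copies $(M_j,\bY_j,\bZ_j)$ of the system in Theorem~\ref{thm:pspace}. If each copy is degraded, so is the product. For every $Q\in\Delta_P$, independence of the $M_j$ gives $I_Q(M;\bY,\bZ)\ge\sum_jI_Q(M_j;\bY_j,\bZ_j)$, while $I(M;\bY)=\sum_jI(M_j;\bY_j)$. So if each copy has UI at least $1/N$, the product has UI at least $J/N$. This is at least $(J\log K)^{1-\kappa}$ once $J\ge(N\log K)^{1/\kappa}$.
\end{proof}

\section{Unique Information in the Multinomial System}\label{sec:multi}
In the multinomial system with a vector message, $M\in\N^r$ is uniform on a list of $K$ count vectors, written in unary. Each of the $M_k$ particles of type $k$ is independently placed in class $i$ with a rational probability $p^{\bY}_{ik}$, and $\bY$ records the class totals. We define $\bZ$ in the same way from probabilities $p^{\bZ}_{jk}$. For $r=1$, this is the thinning model of~\cite{gmg}. The alphabets are now finite, so the zero test is decidable. Since $\mathrm{P}\ne\mathrm{EXP}$, the next theorem shows unconditionally that it has no polynomial-time algorithm.

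\begin{theorem}\label{thm:multi}
For multinomial systems with a vector message, deciding whether $\UIZ=0$ is EXP-complete, and \textsc{Gap-UI} is PSPACE-complete.
\end{theorem}
\begin{proof}
The relation $\bY\succeq\bZ$ is a linear feasibility problem of exponential size with rational coefficients, so it can be decided in EXP. Lemma~\ref{lem:upper} places \textsc{Gap-UI} in PSPACE.

For hardness, take $D=D_+-D_-$ from Lemma~\ref{lem:embed}. Put $\varepsilon=1/(1+\|D\|)$ and $b=(1,\dots,1)-\varepsilon\bar D_+$. The entries of $b$ are positive. With $E=b_0[b/b_0]$, both $\varepsilon D_++E$ and $\varepsilon D_-+E$ are likelihood laws of observations with polynomially many outcomes. Let $\bY$ consist of $n+1$ conditionally independent observations with likelihood laws $\nu_1,\dots,\nu_n,\varepsilon D_++E$. Define $\bZ$ in the same way using $D_-$.

This is a multinomial system. Introduce a particle type $(j,m)$ for each $j\in[n+1]$ and $m\in\cM$, and let message $m$ contain one particle of each type $(j,m)$. That particle is placed in one of the classes reserved for observation $j$, according to the law of observation $j$ under $m$.

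Now $\mu_{\bY}-\mu_{\bZ}=\varepsilon\nu D$, so Lemma~\ref{lem:basic}(b) gives $\delta(\bY,\bZ)=\varepsilon\,\delta(\bY^\circ,\bZ^\circ)$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:embed}, $\UIZ=0$ exactly when the program is feasible, and $\UIZ\ge1/\mathrm{poly}(\ell)$ when every $u$ has violation at least $1/2$. Both hardness claims follow from Lemma~\ref{lem:local}.
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}
The analogy between Gaussian and Poisson systems found in~\cite{gmg} for scalar messages breaks down for vector messages. Gaussian UI is a function of the eigenvalues of one matrix~\cite{sgp}. Poisson UI cannot be tested for zero, and it cannot be approximated in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. Sufficient conditions such as those of~\cite{gmg,gm} remain useful, but by Corollary~\ref{cor:list} no effective list of them can be complete.

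Our results are worst-case statements, and the constructions use carefully matched rates. They do not exclude criteria or fast algorithms for restricted families of tuning curves. Theorem~\ref{thm:vector} concerns one natural vector extension of the model of~\cite{gmg}, and other extensions may be easier.

Two questions remain. We do not know whether the zero test is decidable for independent Poisson systems with two messages. Also, when all messages are listed explicitly, our hardness result requires inverse-polynomial accuracy; the large gap in Corollary~\ref{cor:gap} uses exponentially many message values. It would be interesting to know whether constant accuracy is tractable for explicit tables.

\appendices
\section{}
\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
(a) Let $Q\in\Delta_P$ and $T(z|y)=Q(z|y)$. Then $I_Q(M;\bZ|\bY)$ is the relative entropy of $Q$ with respect to $P(m,y)T(z|y)$. Marginalizing out $y$ and applying Pinsker's inequality gives $\UIZ\ge\delta^2/2$. If $\bY\succeq\bZ$, then $\Delta_P$ contains a Markov chain $M\to\bY\to\bZ$, so $\UIZ=0$.

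If $\delta=0$, take matrices whose errors tend to zero, and pass to a subsequence that converges entrywise to a substochastic $T$. By dominated convergence and Fatou's lemma, $P(z|m)=\sum_yP(y|m)T(z|y)$ for all $z$ and almost all $m$. Summing over $z$ shows that $\sum_zT(z|y)=1$ for every $y$ of positive probability. Hence $\bY\succeq\bZ$.

(b) Note that $\Phi(\mu_{\bY})=\sum_y\Phi(P(y|\cdot))$. By sublinearity, passing $\bY$ through $T$ cannot increase this sum. The Lipschitz bound then gives $\Phi(\mu_{\bZ}-\mu_{\bY})\le K\delta$. Conversely, for finite alphabets, the minimax theorem gives
\[
K\delta=\max_{\phi_z\in[-1,1]^K}\Big(\sum_z\langle\phi_z,P(z|\cdot)\rangle-\sum_y\max_z\,\langle\phi_z,P(y|\cdot)\rangle\Big).
\]
This is at most $\Phi(\mu_{\bZ}-\mu_{\bY})$ for $\Phi=\max_z\langle\phi_z,\cdot\rangle$, with the maximizing $\phi_z$. For countable alphabets, merge all but finitely many outputs into one. This changes both sides of the identity by arbitrarily small amounts. The last claim follows because every sublinear function on $\mathbb{R}^K$ is Lipschitz.
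\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:three}
\begin{proof}
Put $a=5^j\pi^\alpha$ and $b=2^k$. For sublinear $\Phi$,
\begin{equation}\label{eq:bracket}
\Phi\big((t-1)(t-2)s^\alpha w^jt^k\big)=\Phi(1,a,4b)-3\Phi(1,a,2b)+2\Phi(1,a,b).
\end{equation}
This is nonnegative by convexity, since $2b=\frac13(4b)+\frac23b$. Part (a) follows.

For (b), fix $\alpha^*$, put $a^*=5\pi^{\alpha^*}$, and take
\[
\Phi(v)=\max\big\{|v_2-2v_0|,\ (a^*+1)\,|v_1-a^*v_0|\big\}.
\]
In every term of $G$, we have $4b\le4^j\le a$. If $a\ne a^*$, then for each $b'\in\{b,2b,4b\}$,
\[
|b'-2|\le a\le|a-a^*|+a^*\le(a^*+1)\,|a-a^*|.
\]
So $\Phi$ takes the same value at the three points in~\eqref{eq:bracket}, and the term contributes zero. If $a=a^*$, then $\alpha=\alpha^*$ and $j=1$, hence $k=0$, and~\eqref{eq:bracket} equals $2-0+2=4$. Therefore $\Phi((t-1)(t-2)G)=4g_{\alpha^*,1,0}$.
\end{proof}

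\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
\begin{proof}
Every configuration of the generators that produces $y$ has probability $e^{-\Lambda_{\bY}(m)}\prod_im_{k(i)}^{y_i}$ times a factor that does not depend on $m$. So the vector $\alpha\in\N^r$ with $\alpha_k=\sum_{i:k(i)=k}Y_i$ is a sufficient statistic. Its law is $a_\alpha m^\alpha e^{-\Lambda_{\bY}(m)}$, where $e^{\Lambda_{\bY}}=\sum a_\alpha m^\alpha$. The same holds for $\bZ$ with $e^{\Lambda_{\bZ}}=\sum b_\beta m^\beta$. Thus $\bY\succeq\bZ$ if and only if some stochastic $T$ satisfies
\begin{equation}\label{eq:conv}
b_\beta m^\beta e^{\Lambda_{\bY}(m)-\Lambda_{\bZ}(m)}=\sum_\alpha T(\beta|\alpha)\,a_\alpha m^\alpha
\end{equation}
for all $\beta$ and almost all $m$. Both sides are entire functions of $m$. If they agree almost surely, then they agree on the support of $M$, and hence everywhere. Taking $\beta=0$, where $b_0=1$, shows that $e^{\Lambda_{\bY}-\Lambda_{\bZ}}$ has nonnegative coefficients.

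Conversely, suppose that $e^{\Lambda_{\bY}-\Lambda_{\bZ}}=\sum c_\alpha m^\alpha$ with all $c_\alpha\ge0$. Then $a_\alpha=\sum_{\beta\le\alpha}b_\beta c_{\alpha-\beta}$. For $a_\alpha>0$, put $T(\beta|\alpha)=b_\beta c_{\alpha-\beta}/a_\alpha$ if $\beta\le\alpha$, and zero otherwise. This matrix is stochastic and satisfies~\eqref{eq:conv}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:levy}}\label{app:levy}
\begin{proof}
All inequalities between power series are coefficientwise. Put $h=1+t+t^3+t^4$ and $f=w(50h\hat p+t^2\tilde p)$. Since $\tilde p^{\,j}\ge-\hat p^{\,j}$, the binomial theorem gives
\[
f^k\ge w^k\hat p^{\,k}\big((50h)^k-e_k\big),\qquad e_k=(50h+t^2)^k-(50h)^k.
\]
For $k\in\{2,3\}$, each of $t^0,\dots,t^{4k}$ has coefficient at least $50^k$ in $(50h)^k$. The polynomial $e_k$ has degree at most $4k$, and its nonnegative coefficients sum to $201^k-200^k$. This sum is $401<50^2$ for $k=2$, and $120601<50^3$ for $k=3$. Hence $f^2\ge0$ and $f^3\ge0$, and so $f^k\ge0$ for every $k\ge2$.

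The part of $e^\Pi$ of degree $k$ in $w$ is $e^{s_1+\dots+s_d}f^k/k!$, which is nonnegative for $k\ne1$. For $k=1$, the terms that come from $50h\hat p$ are nonnegative, and none has degree two in $t$. By~\eqref{eq:encode}, the remaining terms are $p(\alpha)s^\alpha wt^2/\alpha!$. They are all nonnegative exactly when $F$ has no root in $\N^d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
\begin{proof}
(a) Every language in EXP is decided by an alternating Turing machine in polynomial space~\cite{cks}. Fix an input. We may assume that the machine uses $n$ binary tape cells, that each nonhalting configuration has two successors, and that it begins by overwriting the whole tape with the padded input. Its answer then does not depend on the initial tape.

Let the labels be the pairs (state, head position), so that the pairs $(x,a)$ are the configurations. For a configuration $e$ with successors $e',e''$, impose
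\begin{align*}
u(e)&\ge1&&\text{if $e$ is halting and accepting},\\
u(e)&\ge u(e')\text{ and }u(e)\ge u(e'')&&\text{if $e$ is existential},\\
u(e)&\ge u(e')+u(e'')-1&&\text{if $e$ is universal},\\
-u(e)&\ge0&&\text{if $e$ has the initial label}.
\end{align*}
These are polynomially many templates, with the scanned cell as window. By induction, the first three rules force $u=1$ on every configuration from which the machine accepts. The indicator of these configurations satisfies those three rules. So the program is feasible exactly when the machine rejects. Since EXP is closed under complement, (a) follows.

(b) We reduce from the truth of a fully quantified Boolean formula in $h$ variables whose matrix is a conjunction of clauses, each on at most three distinct variables. We construct polynomials $U_0=1,U_1,\dots,U_L$ on $\F^h$, where the finite field $\F$ is chosen below. Write $x^{j\leftarrow\omega}$ for $x$ with coordinate $j$ replaced by $\omega$, and $U^\omega=U(x^{j\leftarrow\omega})$. We use three operations:
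\begin{itemize}
\item multiply $U$ by the multilinear polynomial of a clause;
\item eliminate a quantifier on $x_j$, replacing $U$ by $U^0U^1$ for $\forall$, or by $1-(1-U^0)(1-U^1)$ for $\exists$;
\item linearize in $x_j$, replacing $U$ by $(1-x_j)U^0+x_jU^1$.
\end{itemize}
Multiply by the clauses one at a time, and then eliminate the quantifiers from the innermost outward. After each of these operations, linearize in all $h$ variables in turn. The number $L$ of steps is polynomial and does not depend on $\F$. Choose $q=|\F|$ to be a power of two with $4L\le q<8L$, and identify $\F^h$ with $\{\pm1\}^n$, where $n=h\log_2q$.

Linearization preserves values at Boolean points, so $U_L$ is the constant truth value of the formula. Each $U_i$ has degree at most two in each variable. Every step has the form
\[
U_i(x)=\Psi_i\big(x_{J_i},\,U_{i-1}(x^{j_i\leftarrow0}),\,U_{i-1}(x^{j_i\leftarrow1})\big),\qquad j_i\in J_i,\quad|J_i|\le3,
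\]
with an explicit function $\Psi_i$. For a clause step, this holds because $U_{i-1}$ is then multilinear.

Take the labels $(i,b)$ with $0\le i\le L$ and $b\in\F$. Impose $u(x,0,1)\ge1$ and $-u(x,L,0)\ge0$. For each $i\in[L]$, each $\xi\in\F^{J_i}$, and each univariate polynomial $g$ of degree at most two, impose
\begin{equation}\label{eq:sumcheck}
u\big(x^\xi,\,i,\,\Psi_i(\xi,g(0),g(1))\big)-\avg_{\omega\in\F}u\big((x^\xi)^{j_i\leftarrow\omega},\,i-1,\,g(\omega)\big)\ge-\frac2q .
\end{equation}
There are at most $Lq^6+2$ templates, and each window has at most $q^3$ assignments. So the program has polynomial size.

Suppose that the formula is true, and put $u(x,i,b)=\mathbf 1\{U_i(x)=b\}$. The two boundary constraints hold. If $g$ is the polynomial $\omega\mapsto U_{i-1}((x^\xi)^{j_i\leftarrow\omega})$, then the first term of~\eqref{eq:sumcheck} is $1$. Otherwise, these two polynomials agree at no more than two points, and the average is at most $2/q$. Hence $u$ is feasible.

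Suppose that the formula is false, and let $u$ be arbitrary. Put $e_i=\avg_xu(x,i,U_i(x))$. Let $V_0$ and $V_{L+1}$ be the contributions of the two boundary templates to $\viol(u)$, and let $V_i$ be the total contribution of the templates of step $i$. Then $e_0\ge1-V_0$, and $e_L\le V_{L+1}$ because $U_L=0$. For each $x$, consider~\eqref{eq:sumcheck} with $\xi=x_{J_i}$ and $g(\omega)=U_{i-1}(x^{j_i\leftarrow\omega})$. Its violation at $x$ is at most the sum of the violations at $x$ of all templates of step $i$. If $x$ and $\omega$ are uniform, then so is $x^{j_i\leftarrow\omega}$. Averaging over $x$ therefore gives $e_i\ge e_{i-1}-2/q-V_i$. Summing over $i$ yields $\viol(u)\ge1-2L/q\ge1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
\begin{proof}
The observation $\bY^\circ$ will be a random string, and $\bZ^\circ$ will look like one of two partial views of that string. A degrading channel must decide which view to reveal, and the probabilities with which it does so will solve the program.

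\emph{Homogeneous form.} Add trivial templates until $|\cC|$ is a power of two, and identify $\cC$ with the sign strings of a fixed length. Enlarge $\cA_0$ by one slack label for each $c\in\cC$, also denoted $c$. Then add a twin for every label, and call the resulting set $\cA$. Define $\Gamma_c:\{\pm1\}^{S_c}\times\cA\to[-1,1]$ by requiring, for every function $u$ on $\{\pm1\}^n\times\cA$, that
\begin{equation}\label{eq:Gamma}
8\ell\sum_{\xi,\,a\in\cA}\Gamma_c(\xi,a)\,u(x^\xi,a)=L_cu(x)-4\ell\avg_\xi u(x^\xi,c)-2\beta_c\avg_{\xi,\,a\in\cA}u(x^\xi,a).
\end{equation}
A feasible $u$ extends to $\cA$ as follows. Put $u(x,c)=(L_cu(x)-\beta_c)/(4\ell)$, which lies in $[0,1]$ and does not depend on $x_{S_c}$. On the twin of $a$, put the value $1-u(x,a)$. Then for all $x$ and $c$,
\begin{equation}\label{eq:hom}
\avg_{a\in\cA}u(x,a)=\tfrac12,\qquad\sum_{\xi,\,a\in\cA}\Gamma_c(\xi,a)\,u(x^\xi,a)=0.
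\end{equation}

\emph{The observations.} Let $W=(x,c,\sigma_1,\sigma_2,a)$ be uniform on $\mathcal W=\{\pm1\}^n\times\cC\times\{\pm1\}^2\times\cA$. We call the coordinates of $(x,c,\sigma_1,\sigma_2)$ the \emph{bits} of $W$. Each message $m$ corresponds to a function $f_m:\mathcal W\to[-1,1]$ with mean zero. The reference message has $f_0=0$. Each bit has a message whose function is that bit, and message $k\in[n]$ has $f_k=x_k$. The remaining messages are the \emph{checks}
\begin{align*}
f_{c',a'}&=\sigma_1\,\mathbf 1\{a=a'\}\big(\mathbf 1\{c=c'\}-1/|\cC|\big),\qquad(c',a')\in\cC\times\cA,\\
f_*&=\sigma_2\,\Gamma_c(x_{S_c},a).
\end{align*}
Thus $K\lesssim1$. Define $P(\bY^\circ=y|m)=(1+f_m(y))/|\mathcal W|$ for $y\in\mathcal W$.

The two \emph{views} of $W$ are
\[
V_1(W)=(1;\,x,\sigma_1),\qquad V_2(W)=(2;\,c,x_{[n]\setminus S_c},\sigma_2).
\]
Let $P_0$ be the law of $V_J(W)$, where $J$ is uniform on $\{1,2\}$ and independent of $W$. If $m$ corresponds to a bit that the view $z$ shows, let $g_m(z)$ be the value shown. In all other cases, let $g_m(z)=0$. Each $g_m$ has mean zero under $P_0$. Define $P(\bZ^\circ=z|m)=P_0(z)(1+g_m(z))$.

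Let $Z'$ be the output of a stochastic matrix $T$ on the uniform input $W$. The error of $T$ under message $m$ is
\begin{equation}\label{eq:err}
\delta_m=\sum_z\Big|\E\big[(1+f_m(W))\mathbf 1\{Z'=z\}\big]-P_0(z)(1+g_m(z))\Big|.
\end{equation}
All these errors vanish exactly when $Z'\sim P_0$ and $\E[f_m(W)|Z']=g_m(Z')$ for every $m$.

\emph{Proof of (a).} The likelihood ratio vector of $\bY^\circ$ is $(1+f_m(W))_m$. Its coordinate $k\in[n]$ is $1+x_k$, and its other coordinates depend only on $(c,x_{S_c},\sigma_1,\sigma_2,a)$. Given $c$, its law is therefore $E_c\prod_{k\in[n]\setminus S_c}\nu_k$, where $E_c$ is the law obtained by resetting the coordinates in $[n]\setminus S_c$ to $1$. The element $E_c$ has at most $4|\cA|2^{|S_c|}$ atoms.

In the same way, the vector $(1+g_m(z))_m$ has law $E_c'\prod_{k\in[n]\setminus S_c}\nu_k$ given $J=2$ and $c$, and law $E''\nu$ given $J=1$. Here $E'_c$ and $E''$ have two atoms each. So $\mu_{\bY^\circ}-\mu_{\bZ^\circ}=\nu D$ with
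\[
D=\avg_c\Big(\big(E_c-\tfrac12E_c'\big)\prod_{k\in S_c}\nu_k^{-1}\Big)-\tfrac12E''.
\]
By~\eqref{eq:inverse}, the product over $S_c$ has $2^{|S_c|}\le\ell$ atoms and norm $3^{|S_c|}\le\ell^2$. All the probability laws above have atoms in $[0,2]^{\cM}$, and hence norm at most $2$. So $D$ is computable in polynomial time, $\|D\|\le3\ell^2+1$, and $\|\nu D\|\le4$. Taking means in $\mu_{\bY^\circ}-\mu_{\bZ^\circ}=\nu D$ gives $\bar D=0$.

\emph{Proof of (b).} Take $u$ satisfying~\eqref{eq:hom}. Given $W$, choose $J=2$ with probability $u(x,a)$ and $J=1$ otherwise, and output $Z'=V_J(W)$. By the first identity in~\eqref{eq:hom}, $J$ is uniform and independent of the bits. Hence $Z'\sim P_0$, and $\E[f_m(W)|Z']=g_m(Z')$ for every bit.

It remains to show that the checks have conditional mean zero. If $J=1$, then $c$ and $\sigma_2$ are hidden. They are uniform and independent of each other and of $(x,\sigma_1,a,J)$, so both $f_{c',a'}$ and $f_*$ have conditional mean zero. If $J=2$, the hidden independent sign $\sigma_1$ does the same for $f_{c',a'}$. In this case, the conditional law of $(x_{S_c},a)=(\xi,a)$ is proportional to $u(x^\xi,a)$, so the second identity in~\eqref{eq:hom} gives $\E[f_*(W)|Z']=0$.

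\emph{Proof of (c).} Put $\delta=\delta(\bY^\circ,\bZ^\circ)$ and take an optimal $T$, so that $\sum_m\delta_m=K\delta$. By~\eqref{eq:err} and $|1+g_m|\le2$, the two sums
\begin{equation}\label{eq:approx}
\sum_z\big|\Pr(Z'=z)-P_0(z)\big|,\qquad\sum_z\Big|\E\big[(f_m(W)-g_m(z))\mathbf 1\{Z'=z\}\big]\Big|
\end{equation}
are at most $\delta_0$ and $\delta_m+2\delta_0$, respectively. Both are $\lesssim\delta$.

If $m$ corresponds to a bit shown by $z$, the term for $z$ in the second sum is $2\Pr(Z'=z,\ f_m(W)\ne g_m(z))$. Summing over the bits, the probability that $Z'$ shows some bit incorrectly is $\lesssim\delta$. On that event, replace $Z'$ by $V_1(W)$. The sums in~\eqref{eq:approx} remain $\lesssim\delta$, and now $Z'=V_J(W)$ for a random $J\in\{1,2\}$. Define
\[
u_c(x,a)=\Pr(J=2\,|\,x,c,a),\qquad u(x,a)=\avg_cu_c(x,a).
\]
We use~\eqref{eq:approx} three times. Each time, we keep the views of one type only. The sign $\sigma_J$ is constant on each view, so it can be dropped inside the absolute value. We then combine the terms for its two values by the triangle inequality. The first sum, on views of type $1$, gives
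\begin{equation}\label{eq:s1}
\avg_x\Big|\avg_au(x,a)-\tfrac12\Big|\lesssim\delta.
\end{equation}
The check $f_{c,a}$, on views of type $1$, gives for all $c$ and $a$
\begin{equation}\label{eq:s2}
\frac{1}{|\cC||\cA|}\avg_x\big|u_c(x,a)-u(x,a)\big|\lesssim\delta.
\end{equation}
The check $f_*$, on views of type $2$, gives for all $c$
\begin{equation}\label{eq:s3}
\frac{1}{|\cC||\cA|2^{|S_c|}}\avg_x\Big|\sum_{\xi,a}\Gamma_c(\xi,a)\,u_c(x^\xi,a)\Big|\lesssim\delta.
\end{equation}
The denominators are polynomial in $\ell$, and $\avg_x\sum_\xi\psi(x^\xi)=2^{|S_c|}\avg_x\psi(x)$ for every function $\psi$. So~\eqref{eq:s2} allows us to replace $u_c$ by $u$ in~\eqref{eq:s3}. Substituting~\eqref{eq:Gamma} and using~\eqref{eq:s1}, we obtain
\[
\avg_x\Big|L_cu(x)-\beta_c-4\ell\avg_\xi u(x^\xi,c)\Big|\lesssim\delta.
\]
Since $u\ge0$, the absolute value is at least $\max\{\beta_c-L_cu(x),0\}$. Summing over $c$ shows that the restriction of $u$ to $\cA_0$ has violation $\lesssim\delta$.
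\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
For $v\in[0,\infty)^K$, let $\eta(v)=\sum_mv_m\log(\|v\|_1/v_m)$. This function is nonnegative, homogeneous, and concave, and hence superadditive and increasing. We have $\UIZ=H(M|\bY)-H^*$, where
\[
H^*=\sup_{Q\in\Delta_P}H_Q(M|\bY,\bZ)=\sup_{Q\in\Delta_P}\sum_{y,z}\eta\big(Q(\cdot,y,z)\big).
\]
Since $H(M|\bY)$ is the value of $H^*$ for constant $\bZ$, it suffices to approximate $H^*$.

We use two facts. First, a nonnegative array whose $(M,\bY)$ and $(M,\bZ)$ marginals are at most those of $P$ has objective at most $H^*$. Indeed, for each $m$ the two missing marginals have equal mass, so the array can be completed to an element of $\Delta_P$. Second, removing mass at most $\zeta\le1/2$ from $Q\in\Delta_P$ lowers the objective by at most $\zeta\log K+h_2(\zeta)$, where $h_2$ is the binary entropy. This follows from $H(M|\bY,\bZ)\le H(E)+H(M|\bY,\bZ,E)$, where $E$ indicates the removed part.

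Let $J$ be a polynomially large integer. Choose arrays $0\le b(m,y)\le P(m,y)$ and $0\le b'(m,z)\le P(m,z)$, each lacking mass at most $1/J$. To do so, set an entry to zero if some count exceeds a polynomial bound given by Markov's inequality, and otherwise use a lower approximation with polynomially many bits. Each entry is computable in polynomial space, from the Poisson formula or by summing over the placements of the particles.

Let $\mathcal G$ be the set of nonzero vectors in $\{0,1/J,\dots,1\}^K$. Consider the packing program with variables $\omega_{y,z,v}\ge0$, for $v\in\mathcal G$ and $y,z$ within the bound on the counts:
\[
\max\sum_{y,z,v}\omega_{y,z,v}\,\eta(v)\quad\text{subject to}\quad\sum_{z,v}\omega_{y,z,v}v_m\le b(m,y),\quad\sum_{y,v}\omega_{y,z,v}v_m\le b'(m,z).
\]
By superadditivity and the first fact, its value is at most $H^*$. Conversely, take $Q\in\Delta_P$ and multiply each nonzero entry by $b(m,y)b'(m,z)/(P(m,y)P(m,z))$. Write each resulting nonzero vector $Q(\cdot,y,z)$ as its mass times a probability vector, and round that probability vector down to the grid. This gives a feasible point and removes mass at most $\zeta=(K+2)/J$. By the second fact, the value is at least $H^*-\zeta\log K-h_2(\zeta)$. Since $\sum\omega_{y,z,v}\le J$ at every feasible point, replacing each $\eta(v)$ by a nonnegative rational within $J^{-2}$ of it changes the value by at most $1/J$.

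The program has $2^{\mathrm{poly}}$ entries, each with polynomially many bits. The algorithm of~\cite{ln} approximates the value of a packing program with $X$ entries to within a factor $1+1/J$, using parallel time polynomial in $J$ and $\log X$, and polynomially many processors in $X$. Here that is polynomial parallel time. It can be simulated in polynomial space~\cite{borodin}, recomputing each entry when it is needed. As $H^*\le\log K$, a sufficiently large $J=\mathrm{poly}(K,N)$ makes the total error in $H^*$ at most $1/(6N)$, which completes the proof.
\end{proof}

\end{document}
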